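# The random scan Gibbs sampler under Dobrushin's condition: a proof without measurable selection or duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of N.-Y. Wang's Wasserstein convergence rates for the random scan Gibbs sampler, under either form of Dobrushin's uniqueness condition. The constants and the setting are unchanged: a Polish spin space, a lower semi-continuous metric and finite first moments. The strong law of large numbers takes the place of the measurable selection or duality theorem used in earlier arguments.

## 1 Introduction

Consider a Gibbs probability measure on $E^N$,

$$\mu(dx)=Z^{-1}e^{-V(x)}\,\pi(dx^1)\cdots\pi(dx^N),$$

with $\sigma$-finite reference measure $\pi$ and normalizing constant $Z$. Write $\mu_i(\cdot|x)$ for the conditional law of the $i$-th coordinate given $(x^j)_{j\ne i}$. From a state $x$, the random scan Gibbs sampler picks an index $i$ uniformly in $\{1,\dots,N\}$ and replaces $x^i$ by a sample from $\mu_i(\cdot|x)$. Its transition kernel $P$ satisfies $\mu P=\mu$.

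Wang [11] proved explicit geometric bounds for the convergence of $\nu P^m$ to $\mu$ under Dobrushin's condition [1]. They are Theorems 2.1 and 2.2 below. There are two established routes to such bounds, and on a general space each rests on a substantial theorem of optimal transport.

The first route, taken in [11] and for the systematic scan in [12], builds a coupled Markov chain from optimal couplings of $\mu_i(\cdot|x)$ and $\mu_i(\cdot|y)$. To define a chain, these couplings must depend measurably on $(x,y)$. This point is left implicit in [11], and is supplied by a measurable selection theorem for lower semi-continuous costs [14].

The second route follows the coordinatewise Lipschitz constants of $P^mf$. See Föllmer [3] and Rebeschini and van Handel [7] for the method, Dyer, Goldberg and Jerrum [2, Section 3.2] for finite $E$, and Wu [13, Proposition 2.5 and Corollary 3.5] for continuous time. It needs no selection, but it reaches the Wasserstein distance through the Kantorovich–Rubinstein duality theorem.

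We use neither theorem. We replace the initial coupling by one typical sample sequence and couple the updates only at its countably many points, where no question of measurability arises. Averaging then gives a single vector inequality, which contains both of Wang's theorems.

For finite $E$ with the discrete metric, this inequality is in Marton [4, Section 3], the closest earlier argument; its matrix also appears in [2, Section 2.2]. The passage from point masses to general initial laws is known in scalar form [5, Proposition 20], [10, Theorem 4.8]. Our way of making that passage combines Varadarajan's argument for empirical measures [8] with the folklore proof of Jensen's inequality by the law of large numbers. The contribution is this simplification of the proof, and we claim no new rate.

Section 2 states the theorems and Section 3 proves them.

## 2 Main results

Let $E$ be a Polish space and $d$ a metric on $E$ which is lower semi-continuous on $E^2$. It need not generate the topology, and the discrete metric is allowed. Measurability and weak convergence always refer to the Polish topology. Equip $E^N$ with

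$$d_{l_1^N}(x,y):=\sum_{i=1}^N d(x^i,y^i).$$

For probability measures $\alpha,\beta$ on $E$, put

$$W_{1,d}(\alpha,\beta):=\inf_\gamma\iint d(z,w)\,\gamma(dz,dw),$$

where $\gamma$ runs over the couplings of $(\alpha,\beta)$. Define $W_{1,d_{l_1^N}}$ on $E^N$ in the same way.

Write $x\sim_j y$ if $x$ and $y$ differ in the $j$-th coordinate and in no other. The Dobrushin matrix $C=(c_{ij})$ and the partial Lipschitz constants of $f:E^N\to\mathbb R$ are

$$c_{ij}:=\sup_{x\sim_j y}\frac{W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)},\qquad 
\delta_j(f):=\sup_{x\sim_j y}\frac{|f(x)-f(y)|}{d(x^j,y^j)}.$$

As in [11], we assume that $\mu$ and every $\mu_i(\cdot|x)$ have finite first moments, and that all $c_{ij}$ are finite. Passing from $x$ to $y$ one coordinate at a time and using the triangle inequality gives

$$W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))\le\sum_{j=1}^N c_{ij}\,d(x^j,y^j),\tag{2.1}$$

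$$|f(x)-f(y)|\le\sum_{j=1}^N\delta_j(f)\,d(x^j,y^j).\tag{2.2}$$

In particular, the Lipschitz constant of $f$ for $d_{l_1^N}$ is $\|f\|_{\rm Lip}=\max_j\delta_j(f)$. The two forms of Dobrushin's condition are

$$\text{(H1)}\quad r_\infty:=\max_i\sum_j c_{ij}<1,\qquad\qquad 
\text{(H2)}\quad r_1:=\max_j\sum_i c_{ij}<1.$$

**Theorem 2.1** (Wang [11]). *Assume (H1), and let $m\ge1$.*

*(a) If $f$ is Lipschitz and $(X,Y)$ is any coupling of two laws $\nu_1,\nu_2$ on $E^N$, then*

$$|\nu_1P^mf-\nu_2P^mf|\le\Big(1-\frac{1-r_\infty}{N}\Big)^m\max_i\mathbb E\,d(X^i,Y^i)\,\sum_{j=1}^N\delta_j(f).$$

*(b) If $\nu$ is a law on $E^N$ and $(X,Y)$ is any coupling of $(\nu,\mu)$, then*

$$W_{1,d_{l_1^N}}(\nu P^m,\mu)\le N\Big(1-\frac{1-r_\infty}{N}\Big)^m\max_i\mathbb E\,d(X^i,Y^i).$$

**Theorem 2.2** (Wang [11]). *Assume (H2), and let $m\ge1$.*

*(a) If $f$ is Lipschitz and $(X,Y)$ is any coupling of two laws $\nu_1,\nu_2$ on $E^N$, then*

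$$|\nu_1P^mf-\nu_2P^mf|\le\Big(1-\frac{1-r_1}{N}\Big)^m\|f\|_{\rm Lip}\;\mathbb E\,d_{l_1^N}(X,Y).$$

*(b) If $\nu$ is a law on $E^N$ and $(X,Y)$ is any coupling of $(\nu,\mu)$, then*

$$W_{1,d_{l_1^N}}(\nu P^m,\mu)\le\Big(1-\frac{1-r_1}{N}\Big)^m\,\mathbb E\,d_{l_1^N}(X,Y).$$

**Remark 2.3.** In parts (a) it is understood that $f$ is Borel and that the left-hand side is defined. The latter holds if $f$ is bounded. It also holds if $\nu_1,\nu_2$ have finite first moments, since (b) then gives the same for $\nu_1P^m,\nu_2P^m$.

**Remark 2.4.** The simplification lies in what the proof depends on. Beyond (2.1) and (2.2), it uses only the strong law and three textbook facts on weak convergence. The earlier routes already need weak compactness and lower semi-continuity: these give the existence of optimal couplings [10, Theorem 4.1], and they enter the usual proof of duality for lower semi-continuous costs [9, Chapter 1]. Selection or duality comes on top of them, and that is the layer removed here.

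The saving concerns the full theorems on a general space. For finite $E$, selection is trivial and Marton's argument suffices. For parts (a) alone, the second route needs no duality.

## 3 Proofs of the main results

We recall the following facts about probability measures on a Polish space [6, Chapter II, Section 6].

* **(F1)** There is a countable set $\mathcal G$ of bounded continuous functions such that $\alpha_n\to\alpha$ weakly whenever $\alpha_n(g)\to\alpha(g)$ for all $g\in\mathcal G$.
* **(F2)** (Prokhorov) A weakly convergent sequence is tight, and a tight sequence has a weakly convergent subsequence.
* **(F3)** (Portmanteau) If $\alpha_n\to\alpha$ weakly and $h\ge0$ is lower semi-continuous, then $\alpha(h)\le\liminf_n\alpha_n(h)$.

Introduce the column vector and the nonnegative matrix

$$D(x,y):=\big(d(x^i,y^i)\big)_{1\le i\le N},\qquad B:=\Big(1-\frac1N\Big)I+\frac1N\,C.$$

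Vectors are integrated and compared entry by entry, and $\gamma(D)$ stands for $\int D\,d\gamma$.

**Lemma 3.1.** *Let $\gamma$ be a coupling of $(\nu_1,\nu_2)$ with $\gamma(D)$ finite. Then $(\nu_1P,\nu_2P)$ has a coupling $\gamma'$ with*

$$\gamma'(D)\le B\,\gamma(D).$$

*Proof.* Draw $(x_k,y_k)$, $k\ge1$, independently from $\gamma$. Apply the strong law of large numbers to $D(x,y)$ and to the countably many bounded functions $Pg(x)$ and $Pg(y)$, $g\in\mathcal G$. By (F1), almost surely

$$\frac1n\sum_{k=1}^nP(x_k,\cdot)\to\nu_1P,\qquad 
\frac1n\sum_{k=1}^nP(y_k,\cdot)\to\nu_2P,\qquad 
\frac1n\sum_{k=1}^nD(x_k,y_k)\to\gamma(D),\tag{3.1}$$

the first two limits being weak. Fix one sequence satisfying (3.1). From now on it is deterministic.

For each $k$, let $\kappa_k$ be the following coupling of $P(x_k,\cdot)$ and $P(y_k,\cdot)$. Update the same uniformly chosen coordinate $i$ in both states. Draw the two new values from a coupling of $\mu_i(\cdot|x_k)$ and $\mu_i(\cdot|y_k)$ with mean distance at most $(CD(x_k,y_k))_i+1/k$, which exists by (2.1). A given coordinate is updated with probability $1/N$ and is otherwise unchanged, so

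$$\kappa_k(D)\le B\,D(x_k,y_k)+\frac1k\,(1,\dots,1)^{\mathsf T}.\tag{3.2}$$

Put $\bar\kappa_n:=\frac1n\sum_{k=1}^n\kappa_k$. By (3.1), its two sequences of marginals converge weakly, so they are tight. Hence $(\bar\kappa_n)$ is tight, because a product of two compact sets is compact. By (F2), a subsequence converges weakly to some $\gamma'$, whose marginals are $\nu_1P$ and $\nu_2P$.

The entries of $D$ are nonnegative and lower semi-continuous. Along the subsequence, (F3), (3.2) and (3.1) therefore give

$$\gamma'(D)\le\liminf\bar\kappa_n(D)\le B\,\gamma(D).\qquad\square$$

*Proof of Theorems 2.1 and 2.2.* For parts (b), take $\nu_1=\nu$ and $\nu_2=\mu$, so that $\nu_2P^m=\mu$.

Let $u:=\mathbb E\,D(X,Y)$. We may assume that $u$ is finite. Otherwise each right-hand side is infinite, unless it has a zero factor. In that case either $f$ is constant, or $N=1$ and $P(x,\cdot)=\mu$, and the left-hand side vanishes.

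Since $B$ is nonnegative, $m$ applications of Lemma 3.1 give a coupling $\gamma_m$ of $(\nu_1P^m,\nu_2P^m)$ with $v:=\gamma_m(D)\le B^mu$. The largest row sum of $B$ is $1-(1-r_\infty)/N$, and its largest column sum is $1-(1-r_1)/N$. Thus

$$\|v\|_p\le\Big(1-\frac{1-r_p}{N}\Big)^m\|u\|_p,\qquad p\in\{1,\infty\}.\tag{3.3}$$

Integrating (2.2) and $d_{l_1^N}$ against $\gamma_m$, we obtain

$$|\nu_1P^mf-\nu_2P^mf|\le\sum_{i=1}^N\delta_i(f)\,v_i,\qquad 
W_{1,d_{l_1^N}}(\nu_1P^m,\nu_2P^m)\le\sum_{i=1}^Nv_i.$$

These two sums are at most $\|v\|_\infty\sum_i\delta_i(f)$ and $N\|v\|_\infty$ respectively, so (3.3) with $p=\infty$ proves Theorem 2.1. They are also at most $\|f\|_{\rm Lip}\|v\|_1$ and $\|v\|_1$, so (3.3) with $p=1$ proves Theorem 2.2. $\square$
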